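# Open Set Domain Adaptation under Maximum Mean Discrepancy: Lower Bound and Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In open set domain adaptation, a classifier is needed for an unlabeled target domain that contains classes missing from the labeled source domain. Fang et al. bounded the target risk using the source risk, an *open set difference*, and a term linear in the discrepancy distance. Their algorithm replaces that distance by a maximum mean discrepancy (MMD) built from the Gaussian kernel that also defines the hypotheses. We determine the cost of this replacement under the squared loss. Suppose that one hypothesis of bounded norm fits the known classes exactly in both domains, and that the known-class marginals on a ball in $\mathbb R^d$ are within MMD $\varepsilon$. The minimax excess target risk, with unlimited data, is then $\varepsilon^{\Theta(\theta)}$, where
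$$\theta=\frac{\log\big(2+\log(1/\varepsilon)/\log d\big)}{\log\log(1/\varepsilon)}.$$
Thus no algorithm attains any power of $\varepsilon$ once $d\ge\varepsilon^{-\Omega(1)}$. Without unknown classes, the rate $\varepsilon^{1-o(1)}$ is attainable in all dimensions at once. The matching upper bound is achieved by minimizing the source risk plus the open set difference.

## I. Introduction

Unsupervised domain adaptation uses labeled source data to predict on a target domain with a different distribution. In its open set version, the target also contains unknown classes, which the classifier must flag.

Fang, Lu, Liu, Xuan and Zhang [1] gave the first learning bound for this problem. For a symmetric loss with the triangle inequality, and a hypothesis space containing the constant "unknown" predictor, they proved
$$\frac{R^t(h)}{1-\pi}\le R^s(h)+\Delta_o(h)+\Lambda+2d^\ell_{\mathcal H}.\tag{1}$$
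Here $\pi$ is the proportion of unknown target data, $\Delta_o$ is the open set difference, and $\Lambda$ is the best joint risk on the known classes. The term $d^\ell_{\mathcal H}$ is the discrepancy distance between the known-class marginals.

Their algorithm, DAOD, uses the squared loss and a Gaussian reproducing kernel Hilbert space (RKHS). It measures the shift with the same kernel, and [1] reports an MMD analogue of (1) in support of this choice. This raises two questions. What is the best MMD term that can stand in (1)? Could a learner that does not use the open set difference do better?

We answer both up to constant factors in the exponent. There are three contributions.

- We find the minimax excess risk as a joint function of the MMD and the dimension (Theorem 1). The lower bound covers randomized and improper learners that know $\pi$ and both observable distributions. The construction also rules out every version of (1) whose last term is a power of the MMD times a polynomial in $d$.

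- We give an example with hypotheses of norm $M$ in which the MMD is $e^{-\sqrt M}$, yet every learner has constant excess risk (Theorem 2 and its corollary). With the same parameters and no unknown classes, the risk is exponentially small.

- We prove a dimension-free MMD version of (1), valid for every $\Lambda$, whose rate is optimal in the above sense (Theorem 3).

Section II discusses earlier work and Section III fixes the setting. Section IV states the results, Section V identifies what causes the slow rate, and Section VI concludes. Full proofs are in the appendices.

## II. Related Work

**Closed Set Domain Adaptation.** Discrepancy bounds originate in [2], [3]. Ghifary et al. [4] control the discrepancy by MMD under additional conditions. The closest work to ours is that of Viering, Krijthe and Loog [5]. They show that the squared loss is controlled by the MMD of the squared kernel, and observe that using the hypothesis kernel itself may leave an approximation term. Such a term concerns one particular bound and does not limit other learners.

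**Open Set Domain Adaptation.** Guarantees after [1] include [6]–[9]. The work [9] also shows that the problem can be unlearnable under background shift, and [10] gives lower bounds for learning from positive and unlabeled data. We know of no earlier minimax rate in terms of MMD. The cancellation of quadratic terms in our Lemma 1 is familiar from convex positive-unlabeled learning [11]; see also [7].

The MMD analogue of (1) is Theorem 4 in Appendix C of [1]. That appendix was not available to us, and we make no claim about its hypotheses. Our Corollary 1.1 limits what any bound of this form can assert for the Gaussian kernel without further assumptions.

**Limits of Kernel Distances.** MMD tests lose power as the dimension grows [12]. No power of the Gaussian MMD bounds the Wasserstein distance [13], or distances defined by test functions of finite smoothness [14]. The latter failures already occur in fixed dimension, where our problem has a nearly linear rate (Proposition 1). They therefore do not explain our lower bound.

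**Techniques.** We use the duality between polynomial approximation and moment matching, as in [15]. The upper bound uses Hermite's classical approximation forms for exponentials [16].

## III. Preliminaries

### A. Definitions and Problem Setting

Let $\mathcal X=\{x\in\mathbb R^d:|x|\le r\}$ with $r\ge2$. Let $k(x,x')=e^{-|x-x'|^2/2}$, with RKHS $\mathcal H_k$. Labels are the one-hot vectors $y_1,\dots,y_{C+1}$, and $y_{C+1}$ means unknown. For $M\ge1$, the hypothesis space is
$$\mathcal H_M=\Big\{h=(h_1,\dots,h_{C+1}):\ \sum_c\|h_c\|_k^2\le M^2\Big\}.$$
It is compact in the uniform norm, so the minima below are attained.

**Definition 1 (Task).** A task consists of a source distribution $P$ with labels in $\{y_1,\dots,y_C\}$, and a target distribution that gives $y_{C+1}$ probability $\pi<1$. We write $T$ for the target marginal on $\mathcal X$, and $Q$ for the target distribution conditioned on a known label.

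**Definition 2 (Risks and open set difference [1]).** The risks $R^s(h)$, $R^t(h)$ and $R^t_*(h)$ are the expectations of $|h(X)-Y|^2$ under $P$, the target distribution and $Q$, respectively. Put $\Lambda=\min_{h\in\mathcal H_M}\{R^s(h)+R^t_*(h)\}$ and
$$\Delta_o(h)=\frac{\mathbb E_T|h(X)-y_{C+1}|^2}{1-\pi}-\mathbb E_P|h(X)-y_{C+1}|^2 .$$

**Definition 3 (MMD [17]).** Write $\partial[g]=\mathbb E_Pg-\mathbb E_Qg$. The MMD of a task is $\sup_{\|f\|_k\le1}|\partial[f(X)]|$. For $0<\varepsilon\le1$, a task is *$\varepsilon$-admissible* if $\Lambda=0$ and its MMD is at most $\varepsilon$.

**Problem 1.** A learner is given $P$, $T$ and $\pi$ exactly. It returns a possibly random measurable function $\hat f:\mathcal X\to\mathbb R^{C+1}$. For given $r,M,C,\pi$, determine
$$\mathcal E_d(\varepsilon)=\inf_{\text{learners}}\ \sup_{\varepsilon\text{-admissible tasks}}\Big(\mathbb E\,R^t(\hat f)-\min_{h\in\mathcal H_M}R^t(h)\Big).$$

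Such a learner can draw its own samples. Lower bounds on $\mathcal E_d$ therefore hold for all sample sizes.

### B. Concepts and Notations

*1) Scales.* Logarithms are natural. Put $L=\log(1/\varepsilon)$ and $\bar\pi=\min\{\pi,1-\pi\}$. Let $n$ be the largest positive integer with $n^n\le1/\varepsilon$. Then $n\sim L/\log L$ as $\varepsilon\to0$.

*2) The Gaussian RKHS.* Put $t(x)=|x|^2/2$ and $w=e^{-t}$. Write a power series as $F(x)=\sum_l\langle F_l,x^{\otimes l}\rangle$ with symmetric tensors $F_l$, or as $\sum_\alpha c_\alpha x^\alpha$. Since $k(x,x')=w(x)w(x')e^{\langle x,x'\rangle}$, the space $\mathcal H_k$ consists of the functions $wF$ for which
$$\|wF\|_k^2=\sum_l l!\,\|F_l\|^2=\sum_\alpha\alpha!\,c_\alpha^2\tag{2}$$
is finite [18]. Tensor norms are Euclidean. Every $f\in\mathcal H_k$ satisfies $|f|\le\|f\|_k$.

*3) Bernstein's growth inequality* [19, Ch. 4]. If $p$ is a complex polynomial of degree at most $m$, then
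$$|p(z)|\le\big|z+\sqrt{z^2-1}\big|^m\max_{[-1,1]}|p|,\qquad z\in\mathbb C.\tag{3}$$
The square root is chosen so that the modulus is at least one. That modulus is at most $|z|+\sqrt{1+|z|^2}\le e^{|z|}$.

## IV. Main Theoretical Results

### A. The Remainder of the Open Set Bound

We first isolate the quantity that the MMD has to control. Define
$$\mathrm{Rem}(h)=\frac{R^t(h)}{1-\pi}-R^s(h)-\Delta_o(h),\qquad
\Gamma=\max_{c\le C}\sup_{\|f\|_k\le1}\big|\partial[f(X)\mathbf 1_{Y=y_c}]\big| .$$
Note that $\Gamma\le2$.

**Lemma 1.** *For every $h\in\mathcal H_M$,*
$$\mathrm{Rem}(h)=2\,\partial\big[\langle h(X),Y-y_{C+1}\rangle\big],\qquad|\mathrm{Rem}(h)|\le4CM\Gamma .$$
*Any minimizer of $R^s+\Delta_o$ over $\mathcal H_M$ has excess target risk at most $8CM\Gamma$.*

*Proof.* The unknown class contributes equally to $R^t(h)$ and to $\mathbb E_T|h-y_{C+1}|^2$. Hence
$$\mathrm{Rem}(h)=\partial\big[|h-y_{C+1}|^2-|h-Y|^2\big].\tag{4}$$
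Expanding the squares gives the identity. Its right side equals $2\sum_{c\le C}\partial[(h_c-h_{C+1})\mathbf 1_{Y=y_c}]$, and $\|h_c-h_{C+1}\|_k\le2M$. For the last claim, apply the bound to the minimizer and to a best target hypothesis. ∎

When $\Lambda=0$, the label $Y$ is almost surely the value of a hypothesis. By (4), inequality (1) then holds for the squared loss as well, once the constant $y_{C+1}$ is added to the hypothesis space. The slow rates below are thus due to the passage from discrepancy to MMD.

### B. Lower Bound and Optimal Rate

**Theorem 1.** *Fix $r\ge2$, $M\ge32$, $C\ge2$ and $0<\pi<1$. There are constants $K,\varepsilon_0>0$ such that, for all $d\ge3$ and $\varepsilon\le\varepsilon_0$,*
$$\varepsilon^{K\theta}\le\mathcal E_d(\varepsilon)\le\varepsilon^{\theta/K},\qquad\theta=\frac{\log(2+L/\log d)}{\log L}.$$
*The upper bound is attained by minimizing $R^s+\Delta_o$ over $\mathcal H_M$.*

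*Proof.* The lower bound is proved in Appendices A and B, and the upper bound in Appendix C. ∎

The idea of the lower bound is as follows. We place two known classes on surfaces $S(a)=e^{|x|^2/2}$, where $S$ is a polynomial and $a$ is a short block of coordinates, different for each class. The remaining coordinates point in a uniformly random direction. In high dimension, the kernel then sees little beyond the moments in $a$ of the measure weighted by $w$.

On each surface we choose a signed measure whose weighted low moments vanish, except for the moment of order zero. Taking opposite signs on the two classes cancels that moment too. The perturbation is nearly invisible to the MMD, but it changes the best scoring function. Finally, the unknown class absorbs the perturbation, so the target marginal does not reveal its sign.

By Theorem 1, a polynomial rate is possible exactly when $\log d\le L^{1-\Omega(1)}$. For $d\ge\varepsilon^{-\Omega(1)}$, the rate is $\varepsilon^{\Theta(1/\log\log(1/\varepsilon))}$. The same examples limit learning bounds, even those that inflate the source risk.

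**Corollary 1.1.** *Fix $r,M,C,\pi$ as in Theorem 1. There is no constant $K\ge1$ such that*
$$\frac{R^t(h)}{1-\pi}\le K\big(R^s(h)+\Lambda\big)+\Delta_o(h)+K d^{K}\,\mathrm{MMD}^{1/K}$$
*holds for all dimensions, all tasks and all $h\in\mathcal H_M$.*

*Proof.* See Appendix B. ∎

The next theorem makes the dependence on the radius explicit.

**Theorem 2.** *Let $B=4r^2+\log(2CM)$. For all $d$ and all $0<\varepsilon\le1$,*
$$\mathcal E_d(\varepsilon)\le168\,CM\exp\big(-n\,e^{-r^2/4}/B\big).$$
*If $C\ge2$, $0<\pi<1$, $M\ge2e^{r^2/2}$ and $d\ge2+2r^4/\varepsilon^2$, then*
$$\mathcal E_d(\varepsilon)\ge\frac{\bar\pi^2}{144}\exp\big(-60\,n\,e^{-r^2/4}\big).$$

*Proof.* See Appendices B and C. ∎

**Corollary 2.1.** *Let $C=2$, $\pi=1/2$, $M=2e^{r^2/2}$, $\varepsilon=e^{-\sqrt M}$ and $d\ge2+2r^4/\varepsilon^2$. Then $\mathcal E_d(\varepsilon)\ge1/576-o(1)$ as $r\to\infty$.*

*Proof.* Here $n\to\infty$ and $n\log n\le\sqrt2\,e^{r^2/4}$. Hence $ne^{-r^2/4}\to0$. ∎

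*Remark 1.* The lower bounds persist for any hypothesis space containing $\mathcal H_M$, because $\Lambda$ stays zero and the benchmark can only improve. In particular, one may add the constant predictor required in [1]. The median bandwidth rule used by DAOD does not help either (Remark 2).

### C. A Dimension-Free Learning Bound

The assumption $\Lambda=0$ is not needed for the dimension-free rate.

**Theorem 3.** *There is a constant $K=K(r,M,C)$ with the following property. In every dimension, for every task with MMD at most $\varepsilon\le1$ and every $h\in\mathcal H_M$,*
$$\Big|\frac{R^t(h)}{1-\pi}-R^s(h)-\Delta_o(h)\Big|\le32\,CM\Lambda+Ke^{-n/K}.$$

*Proof.* See Appendix D. ∎

The source risk and the open set difference keep coefficient one, as in (1). Under the assumptions of Theorem 1, the last term cannot be replaced by $e^{-\omega(n)}$. Otherwise, minimizing $R^s+\Delta_o$ would contradict Theorem 1 for $d\ge1/\varepsilon$.

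## V. Analysis of the Assumptions

The slow rate needs four things together: two known classes, an unknown class, high dimension, and a shared kernel. Removing any one of them restores a nearly linear rate. Part (d) below is the idea of [5], applied through Lemma 1.

**Proposition 1.** *Fix $r,M,C$.*

*(a) If $C=1$, then $\mathcal E_d(\varepsilon)\le8M\varepsilon$.*

*(b) If $\pi=0$, then $\mathcal E_d(\varepsilon)\le4M^2e^N\big(\varepsilon+2(r^2/N)^{N/2}\big)$ for every integer $N\ge r^2$. In particular, $\sup_d\mathcal E_d(\varepsilon)\le\varepsilon^{1-o(1)}$.*

*(c) If $d$ is fixed, then $\mathcal E_d(\varepsilon)\le\varepsilon^{1-o(1)}$.*

*(d) If the MMD in Definition 3 is taken with the kernel $k^2$, then $\mathcal E_d(\varepsilon)\le8CM^2\varepsilon$.*

*Proof.* See Appendix D. ∎

For a direct comparison, take the parameters of Corollary 2.1 but set $\pi=0$. Part (b) with $N=\lceil\sqrt M/2\rceil$ bounds the risk by $20M^2e^{-\sqrt M/2}$ for large $r$. The unknown class alone raises this to a constant.

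The results also bear on the design of DAOD, which adds class-conditional alignment on empirical grounds. For an admissible task, the class priors under $P$ and $Q$ differ by at most $M\varepsilon$. So $\Gamma$ is at most $M\varepsilon$ plus the largest MMD between corresponding true class-conditional distributions. By Lemma 1, closeness of these conditionals gives a linear bound. By Theorem 1, closeness of the marginals alone does not.

## VI. Conclusion and Future Work

We determined how well the marginal Gaussian MMD controls open set domain adaptation. In high dimension it gives no polynomial guarantee, for any learner. Up to constants in the exponent, minimizing the source risk plus the open set difference is optimal in every dimension $d\ge3$.

Our results concern excess squared risk at the population level. The sharp constant in the exponent remains open, as does the dependence on dimension when $\Lambda>0$.

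## Appendix A. From Polynomial Inequalities to Hard Tasks

For $a\in\mathbb R^D$ and $t\in\mathbb R$, let $\mathcal V_{N,J}$ be the set of real polynomials
$$\Phi(a,t)=1+\sum_{1\le|\alpha|\le N}\ \sum_{0\le j<J}c_{\alpha j}\,a^\alpha t^j .$$

**Lemma 2.** *Let $C\ge2$, $M\ge2$, $0<\pi<1$ and $d>2D$. Let $S$ be a polynomial on $\mathbb R^D$ with $S(0)=0$ and $\|wS\|_k\le M/2$. Let $\Sigma$ be a nonempty compact set of pairs $(a,t)$ satisfying*
$$|a|\le1,\qquad\tfrac12\le t\le\tfrac{r^2}2,\qquad S(a)=e^t .$$
*Let $m\ge0$ and $J\ge1$ be integers, and put $N=m+2(J-1)$ and $q=r^4/(2(d-2D))$. Suppose that $\max_\Sigma e^{-t}|\Phi|\ge\delta>0$ for all $\Phi\in\mathcal V_{N,J}$. Then the following hold for $0<\varepsilon\le1$.*

*(i) $\mathcal E_d(\varepsilon)\ge(\bar\pi\delta\varepsilon)^2$.*

*(ii) If $2/m!+2q^J\le\varepsilon^2$, then $\mathcal E_d(\varepsilon)\ge(\bar\pi\delta)^2$. In this case, for every $K\ge1$, some $\varepsilon$-admissible task and some $h\in\mathcal H_M$ satisfy*
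$$\frac{R^t(h)}{1-\pi}-KR^s(h)-\Delta_o(h)\ge\frac{(\bar\pi\delta)^2}{K}.$$

*Proof.* **Step 1: A signed measure.** Increase $\delta$ so that it equals the distance in $C(\Sigma)$ from $e^{-t}$ to the span of the functions $e^{-t}a^\alpha t^j$, with $1\le|\alpha|\le N$ and $j<J$. Then $\delta\le1$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $\Sigma$ of total variation one such that $\nu=e^{-t}\lambda$ satisfies
$$\nu(\Sigma)=\delta,\qquad\int a^\alpha t^j\,d\nu=0\quad(1\le|\alpha|\le N,\ j<J).\tag{5}$$

Put $d'=d-2D$ and $s=2t-|a|^2\in[0,r^2]$. Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^{d'}$. Consider the two maps
$$(a,t,z)\mapsto(a,0,\sqrt s\,z),\qquad(a,t,z)\mapsto(0,a,\sqrt s\,z)$$
into $\mathbb R^D\times\mathbb R^D\times\mathbb R^{d'}$. Image points satisfy $|x|^2/2=t$, so they lie in $\mathcal X$. The two images are disjoint, because $a\ne0$ on $\Sigma$.

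Let $\mu_1,\mu_2$ be the images of $\lambda\otimes\sigma$, and put $\mu=(\mu_1-\mu_2)/2$. Let $T$ be the average of the two images of $|\lambda|\otimes\sigma$. Then $T$ is a probability measure, $|\mu|\le T$, and $\mu(\mathcal X)=0$.

**Step 2: Two tasks.** For $x=(x^{(1)},x^{(2)},x^{(3)})$, define
$$h^*(x)=w(x)\big(S(x^{(1)})\,y_1+S(x^{(2)})\,y_2\big).$$
This hypothesis lies in $\mathcal H_M$. It equals $y_1$ on the first image and $y_2$ on the second.

Let $0<\kappa\le\bar\pi/(1-\pi)$. In both tasks, the source has marginal $T$ and labels $h^*(X)$. In task $\pm$, the target is the sum of

- the measure $(1-\pi)(T\pm\kappa\mu)$, with labels $h^*(X)$, and
- the measure $\pi T\mp(1-\pi)\kappa\mu$, with label $y_{C+1}$.

These measures are nonnegative, with masses $1-\pi$ and $\pi$. Both tasks have $\Lambda=0$, and they share the same $P$, $T$ and $\pi$. Their MMD is $\kappa\|\mu\|$, where $\|\mu\|^2=\iint k\,d\mu\,d\mu\le1$.

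**Step 3: The MMD.** For independent $z,z'\sim\sigma$, the moments of the sphere give
$$\mathbb E\,e^{\sqrt{ss'}\langle z,z'\rangle}=\sum_{j\ge0}b_j(ss')^j,\qquad
b_j=\frac1{2^jj!\,d'(d'+2)\cdots(d'+2j-2)}\le\frac1{j!\,(2d')^j}.$$
The first two blocks contribute a factor $e^{\langle a,a'\rangle}$ for points in the same image, and a factor $1$ for points in different images. Therefore
$$\|\mu\|^2=\frac12\sum_{i\ge1}\sum_{j\ge0}\frac{b_j}{i!}\iint\langle a,a'\rangle^i(ss')^j\,d\nu\,d\nu .$$
By (5), the terms with $i\le m$ and $j<J$ vanish. Every other term has absolute value at most $q^j/(i!\,j!)$.

The hypothesis of (ii) forces $m\ge2$ and $q\le1$. Under that hypothesis,
$$\|\mu\|^2\le\tfrac12\Big(\frac e{m!}+(e-1)^2q^J\Big)\le\varepsilon^2 .$$
Take $\kappa=\varepsilon\bar\pi/(1-\pi)$ in case (i), and $\kappa=\bar\pi/(1-\pi)$ in case (ii). Both tasks are then $\varepsilon$-admissible.

**Step 4: Excess risk.** Let $R_\pm$ be the two target risks and $\bar R$ their average. Under the average of the two targets, the conditional mean of $Y$ is
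$$\bar h=(1-\pi)h^*+\pi(h_1^*+h_2^*)\,y_{C+1}.$$
Hence $\bar R(f)=\bar R(\bar h)+\int|f-\bar h|^2dT$ for every measurable $f$. For bounded $f$, we also have
$$R_\pm(f)=\bar R(f)\mp2(1-\pi)\kappa\int\langle f,h^*-y_{C+1}\rangle\,d\mu .$$

Let $v=w\,(y_1-y_2)$. Since $t\ge1/2$, we have $|v|^2\le2/e<1$ on the support of $T$. By (5), $\int\langle v,h^*-y_{C+1}\rangle\,d\mu=\delta$.

By (2), the functions $h_1^*$, $h_2^*$ and $w$ are orthogonal. So for $|\eta|\le1$, both $\bar h+\eta v$ and $h^*+\eta v$ have squared norm at most $M^2/2+2\le M^2$. With $\eta=(1-\pi)\kappa\delta$, we obtain
$$\min_{\mathcal H_M}R_\pm\le R_\pm(\bar h\pm\eta v)\le R_\pm(\bar h)+\eta^2-2\eta^2 .$$
Every $f$ therefore has excess risk at least $\bar R(f)-\bar R(\bar h)+\eta^2\ge\eta^2$, on average over the two tasks. The learner receives the same input in both. This proves the two bounds on $\mathcal E_d$.

**Step 5: Learning bounds.** In task $+$, take $h=h^*-\eta v$ with $\eta=\kappa\delta/K$. Then $R^s(h)\le\eta^2$. Lemma 1 and $\mu(\mathcal X)=0$ give $\mathrm{Rem}(h)=2\kappa\delta\eta$. Hence
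$$\mathrm{Rem}(h)-(K-1)R^s(h)\ge(\kappa\delta)^2/K .$$
In case (ii) we have $\kappa\ge\bar\pi$, which gives the last claim. ∎

## Appendix B. Proofs of the Lower Bounds

### 1) The lower bound in Theorem 2

Put $A=e^{r^2/2}\ge e^2$. We apply Lemma 2(ii) with
$$D=J=1,\qquad S(a)=Aa,\qquad\Sigma=\{(u/A,\log u):2\le u\le A\},\qquad m=3(n+1).$$
We have $\|wS\|_k=A\le M/2$ and $q\le\varepsilon^2/4$. Moreover,
$$m!\ge(m/e)^m\ge(n+1)^{3(n+1)}\ge4/\varepsilon^2.\tag{6}$$

An element of $\mathcal V_{m,1}$ is a polynomial $p(u)$ of degree at most $m$ with $p(0)=1$. Suppose that $|p(u)|\le\beta u$ on $[2,A]$. The polynomial $g(u)=(p(u)-p(2))/(u-2)$ is then bounded by $5\beta$ on $[3,A]$. By (3),
$$|g(0)|\le5\beta\Big(\frac{\sqrt A+\sqrt3}{\sqrt A-\sqrt3}\Big)^m\le5\beta e^{5m/\sqrt A}.$$
The second inequality uses $\log\frac{1+x}{1-x}\le2.5x$ for $0\le x\le0.64$. It follows that
$$1=p(2)-2g(0)\le12\beta e^{5m/\sqrt A}.$$
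So we may take $\delta=e^{-5m/\sqrt A}/12$. Since $m\le6n$, the bound follows. ∎

### 2) A surface for intermediate dimensions

When $d$ is smaller, the kernel also detects the first few powers of $t$. We need a surface on which these powers are of little use for approximation. It has one variable for each degree up to $J$.

**Lemma 3.** *Let $N\ge J\ge2$. Put $S(a)=12\sum_{j=1}^Ja_j^{\,j}/j!$ and*
$$\Sigma=\{(a,t):\ 1\le t\le2,\ \ |a_j|\le1/J\text{ for }2\le j\le J,\ \ S(a)=e^t\}.$$
*Then $\|wS\|_k\le16$, and $|a|\le1$ on $\Sigma$. Every $\Phi\in\mathcal V_{N,J}$ satisfies $\max_\Sigma|\Phi|\ge J^{-16N}$.*

*Proof.* By (2), $\|wS\|_k^2\le144(e-1)<256$. On $\Sigma$,
$$|a_1|\le\frac{e^2}{12}+\sum_{j\ge2}\frac{2^{-j}}{j!}<0.77,\qquad\sum_{j\ge2}a_j^2\le\frac14,$$
so $|a|\le1$. Let $\beta=\max_\Sigma|\Phi|$. For $t\in[1,2]$, write $u=e^t/12\in(0,1)$.

**Step 1: Complex points.** Fix $t$ and substitute $a_1=u-\sum_{j\ge2}a_j^{\,j}/j!$. This makes $\Phi$ a polynomial of degree at most $NJ$ in $a_2,\dots,a_J$, bounded by $\beta$ on $[-1/J,1/J]^{J-1}$.

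Apply (3) to one variable at a time. Allowing a complex value with $|a_j|\le J^{-3}$ costs a factor of at most $e^{NJ\cdot J^{-2}}$ per variable. Thus $|\Phi|\le e^N\beta$ on
$$\Big\{a\in\mathbb C^J:\ \sum_ja_j^{\,j}/j!=u,\quad|a_j|\le J^{-3}\text{ for }j\ge2\Big\}.$$

**Step 2: Symmetrization.** This set is invariant under multiplying each $a_j$ by a $j$-th root of unity. Averaging $\Phi$ over these symmetries gives a polynomial $\Psi(\xi,t)$ in the variables $\xi_j=a_j^{\,j}/j!$.

Its monomials $\xi^\gamma t^l$ satisfy $\sum_jj\gamma_j\le N$ and $l<J$. Also $\Psi(0,t)=1$. Since $j!\le J^j$,
$$|\Psi(\xi,t)|\le e^N\beta\quad\text{whenever }\sum_j\xi_j=u\text{ and }|\xi_j|\le J^{-4j}\text{ for }j\ge2.\tag{7}$$

**Step 3: Moving to the last variable.** Consider the curve
$$\xi_j(\zeta)=u\zeta^{j-1}(1-\zeta)\quad(j<J),\qquad\xi_J(\zeta)=u\zeta^{J-1}.$$
Its coordinates sum to $u$, and $\xi_j$ has degree at most $j$ in $\zeta$. Hence $\Psi(\xi(\zeta),t)$ has degree at most $N$ in $\zeta$.

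For $0\le\zeta\le J^{-8}$ and $j\ge2$, we have $|\xi_j|\le J^{-8(j-1)}\le J^{-4j}$, so (7) applies. We extrapolate to $\zeta=1$ by (3). The function $\psi(t)=\Psi(0,\dots,0,e^t/12,t)$ then satisfies
$$\max_{[1,2]}|\psi|\le(4eJ^8)^N\beta.\tag{8}$$

**Step 4: Finite differences.** Let $I=\lfloor N/J\rfloor\ge1$. The degree constraints give
$$\psi(t)=1+\sum_{i=1}^Ie^{it}p_i(t),\qquad\deg p_i<J .$$
Let $\tau=1/(IJ)$, and let $U$ be the shift $Ug(t)=g(t+\tau)$. The operator $\prod_{i=1}^I(e^{i\tau}-U)^J$ annihilates each $e^{it}p_i(t)$.

Apply this operator to $\psi$ and evaluate at $t=1$. Only values of $\psi$ on $[1,2]$ occur, so
$$\prod_{i=1}^I(e^{i\tau}-1)^J\le\prod_{i=1}^I(e^{i\tau}+1)^J\,\max_{[1,2]}|\psi| .$$
We have $\tanh(x/2)\ge x/3$ on $[0,1]$ and $I!\ge(I/e)^I$. Consequently,
$$\max_{[1,2]}|\psi|\ge\prod_{i=1}^I\Big(\frac i{3IJ}\Big)^J\ge(9J)^{-N}.$$
Together with (8), this gives $\beta\ge(36eJ^9)^{-N}\ge J^{-16N}$. ∎

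### 3) The lower bound in Theorem 1

Throughout, $\varepsilon$ is sufficiently small in terms of $r,M,C,\pi$.

Suppose first that $\log d\le\sqrt L$, so that $\theta\ge1/2$. Apply Lemma 2(i) with $D=J=1$, $m=0$, $S(a)=12a$, $\Sigma=\{(e/12,1)\}$ and $\delta=1/e$. This gives
$$\mathcal E_d(\varepsilon)\ge(\bar\pi\varepsilon/e)^2\ge\varepsilon^{6\theta}.$$

Now suppose that $\log d>\sqrt L$. Take
$$D=J=\lceil5L/\log d\rceil+1,\qquad m=3(n+1).$$
Then $2\le J\le5\sqrt L+2$. It follows that $d>2D$, $q\le d^{-1/2}$ and $J\le N\le4n$. In particular, $q^J\le e^{-5L/2}\le\varepsilon^2/4$.

By (6) and Lemma 3, Lemma 2(ii) applies with
$$\delta=e^{-2}J^{-64n}.\tag{9}$$
Finally, $J\le(2+L/\log d)^4$ and $n\le2L/\log L$. Since $\theta L\to\infty$ uniformly in $d$, we get $(\bar\pi\delta)^2\ge\varepsilon^{K\theta}$ for a constant $K$. ∎

### 4) Proof of Corollary 1.1

Given $K$, let $d=\lceil\varepsilon^{-1/(2K^2)}\rceil$ and let $\varepsilon\to0$. In the preceding construction $J$ stays bounded, so (9) gives $\delta=\varepsilon^{o(1)}$. By Lemma 2(ii), the proposed inequality would imply
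$$(\bar\pi\delta)^2/K\le Kd^K\varepsilon^{1/K}=O\big(\varepsilon^{1/(2K)}\big),$$
which is a contradiction. ∎

*Remark 2 (Median bandwidth).* Each set $\Sigma$ above contains a point with $t=1$. If $d\ge2D+3$, the corresponding sphere in the first class contains an equilateral triangle of side one. Let $T_0$ be uniform on its vertices, and replace $(T,\mu)$ by $(0.1T+0.9T_0,\ 0.1\mu)$. The lower bounds lose a factor of at most $100$. Two independent observations are now at distance exactly one with probability at least $0.54$. The bandwidth of $k$ is therefore the median pairwise distance.

## Appendix C. Proofs of the Upper Bounds

### 1) Functions controlled by the MMD

For a power series $F$, define $|F|_\rho=\sum_l\rho^l\|F_l\|$. Symmetrizing a tensor does not increase its norm. This fact and the Cauchy–Schwarz inequality give
$$|FG|_\rho\le|F|_\rho|G|_\rho,\qquad|F|_\rho\le e^{\rho^2/2}\|wF\|_k.\tag{10}$$

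**Lemma 4.** *Suppose that the MMD is at most $\varepsilon$. For $\rho\ge r$ and integers $N\ge1$ and $j\ge0$,*
$$\big|\partial[wt^jF]\big|\le|F|_\rho\Big[\big((N+2j)\sqrt d\big)^j\max\{1,\sqrt N/\rho\}^N\varepsilon+2r^{2j}(r/\rho)^N\Big].$$
*In particular, if $n\ge8$, then*
$$|\partial[wF]|\le3e^{-n}|F|_{er}.\tag{11}$$

*Proof.* The tensor of $t$ has norm $\sqrt d/2$. By (2), the part of $F$ of degree $l\le N$ contributes to $wt^jF$ a function of RKHS norm at most
$$\sqrt{(l+2j)!}\;d^{j/2}\|F_l\|\le\big((N+2j)\sqrt d\big)^jN^{l/2}\|F_l\|.$$
Summing over $l\le N$ and using the MMD gives the first term.

The parts of degree above $N$ contribute a function bounded on $\mathcal X$ by $r^{2j}(r/\rho)^N|F|_\rho$. This gives the second term.

For (11), take $j=0$, $N=n$ and $\rho=er$, and note that $n^{n/2}\varepsilon\le n^{-n/2}\le e^{-n}$. ∎

Now consider an $\varepsilon$-admissible task. Let $h^*=(wG_c)_c$ attain $\Lambda=0$, and put $G=\sum_{c\le C}G_c$. Almost surely under both $P$ and $Q$,
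$$G_c=e^t\,\mathbf 1_{Y=y_c},\qquad G=e^t .$$
Suppose that the function
$$\psi(t)=1+\sum_{i=1}^m\sum_{j<J}p_{ij}e^{it}t^j\tag{12}$$
satisfies $|\psi|\le\beta$ on $[0,r^2/2]$. For $f=wF$ with $\|f\|_k\le1$, we then have, almost surely,
$$f\,\mathbf 1_{Y=y_c}=f\,\mathbf 1_{Y=y_c}\psi(t)-\sum_{i,j}p_{ij}\,wt^jFG_cG^{i-1}.\tag{13}$$
The first term on the right contributes at most $2\beta$ to $\Gamma$. The other terms are handled by Lemma 4, because (10) gives
$$|FG_cG^{i-1}|_\rho\le\big(CMe^{\rho^2/2}\big)^{m+1}.\tag{14}$$

### 2) The upper bound in Theorem 2

Let $A=e^{r^2/2}$. By Lemma 1, it suffices to prove $\Gamma\le21e^{-n/(B\sqrt A)}$. If $n<4B$, this follows from $\Gamma\le2$ and $\sqrt A\ge e$.

Otherwise, let $m=\lfloor n/(2B)\rfloor-1\ge1$. With $\mathsf T_m$ the Chebyshev polynomial, put
$$\psi(t)=\mathsf T_m\Big(\frac{A+1-2e^t}{A-1}\Big)\Big/\,\mathsf T_m\Big(\frac{A+1}{A-1}\Big)=\prod_{l=1}^m\Big(1-\frac{e^t}{z_l}\Big),\qquad z_l\in[1,A].$$
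This has the form (12) with $J=1$ and $\sum_i|p_{i0}|\le2^m$. The denominator is at least $\frac12\big(\frac{\sqrt A+1}{\sqrt A-1}\big)^m$, so we may take $\beta=2e^{-2m/\sqrt A}$.

Since $e^2/2<4$, equations (11), (13) and (14) give
$$\Gamma\le4e^{-2m/\sqrt A}+3e^{B(m+1)-n}\le4e^{4/e}e^{-n/(B\sqrt A)}+3e^{-n/2}\le21e^{-n/(B\sqrt A)}.\qquad∎$$

### 3) The upper bound in Theorem 1

For $m\ge1$ and $J\ge2$, let $\psi(t)$ be the sum of all residues of
$$z\mapsto\frac{e^{zt}}{z\prod_{l=1}^m(1-z/l)^J}.$$
This is Hermite's construction. The residue at zero is one, so $\psi$ has the form (12).

On the circle $|z|=mJ$, we have $|1-z/l|\ge J/2$. Integrating over this circle shows that we may take $\beta=(2e^{r^2/2}/J)^{mJ}$.

On the circle of radius $1/2$ around the integer $i\in\{1,\dots,m\}$, we have $|z|\ge1/2$ and
$$\prod_{l=1}^m|1-z/l|\ge2^{-m}\frac{(i-1)!\,(m-i)!}{m!}\ge8^{-m}.$$
Expanding $e^{(z-i)t}$ and integrating over this circle gives $|p_{ij}|\le2^{-j}8^{mJ}$. Hence $\sum_{i,j}|p_{ij}|\le2m\,8^{mJ}$.

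Let $\varepsilon$ be small, and choose
$$J=\big\lfloor\min\{L/(2\log d),\ \sqrt n\}\big\rfloor .$$
Let $J_0\ge r^2$ be a constant, fixed below.

**Case 1: $J\le J_0$.** Then $L/\log d<2J_0+2$, so $\theta L=O(n)$. The upper bound in Theorem 2 already proves the claim.

**Case 2: $J>J_0$.** Put $m=\lfloor n/(2J)\rfloor$, $N=2mJ\in[n/2,n]$ and $\rho=\sqrt J\ge r$. For $j<J$, the first term in the bracket of Lemma 4 is at most
$$(2n)^{\sqrt n}\,d^{J/2}\,n^{n/2}\,\varepsilon\le(2n)^{\sqrt n}\varepsilon^{1/4}\le\varepsilon^{1/5}.$$
The second term is at most $2r^{2J}(r^2/J)^{mJ}$. By (13) and (14),
$$\begin{aligned}\Gamma&\le2\Big(\frac{2e^{r^2/2}}J\Big)^{mJ}+2m\,8^{mJ}\big(CMe^{J/2}\big)^{m+1}\Big[\varepsilon^{1/5}+2r^{2J}\Big(\frac{r^2}J\Big)^{mJ}\Big]\\&\le K_1^{mJ}\big(\varepsilon^{1/5}+J^{-mJ}\big),\end{aligned}$$
where $K_1\ge1$ depends only on $r,M,C$.

Take $J_0=\max\{r^2,K_1^2\}$. Since $K_1^n=\varepsilon^{-o(1)}$ and $mJ\ge n/4$, we obtain
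$$\Gamma\le\varepsilon^{1/6}+J^{-n/8}.$$
Whichever term attains the minimum defining $J$, we have $2+L/\log d\le J^5$ for small $\varepsilon$. Also $\theta\le2$, and $\theta L\to\infty$ uniformly in $d$. Lemma 1 now gives $\mathcal E_d(\varepsilon)\le\varepsilon^{\theta/K}$.

In both cases, the learner minimizes $R^s+\Delta_o$. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 1

### 1) Proof of Theorem 3

Let $m=\lfloor n/(8Cr^2)\rfloor$. If $m=0$, the claim follows from Lemma 1 and $\Gamma\le2$ by taking $K$ large. Assume $m\ge1$.

Let $h^*=(wG_c)_c$ attain $\Lambda$. Call a pair $(X,Y)$ *bad* if $|h^*(X)-Y|^2>1/8$. By Markov's inequality, the probabilities of a bad pair under $P$ and $Q$ sum to at most $8\Lambda$. If a pair is not bad and $Y=y_c$, then $G_c-G_{c'}\ge1/2$ for every $c'\ne c$. Everywhere on $\mathcal X$, we have $|G_c-G_{c'}|\le W:=2Me^{r^2/2}$.

Define the polynomial $\phi$ and the functions $\chi_c$ by
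$$\phi(g)=\sum_{i>m/2}\binom mi\Big(\frac12+\frac g{2W}\Big)^i\Big(\frac12-\frac g{2W}\Big)^{m-i},\qquad
\chi_c=\prod_{c'\le C,\ c'\ne c}\phi(G_c-G_{c'}).$$
Then $0\le\chi_c\le1$ on $\mathcal X$. By Hoeffding's inequality, $|\chi_c-\mathbf 1_{Y=y_c}|\le Ce^{-m/(8W^2)}$ on pairs that are not bad.

By (10),
$$|\phi(G_c-G_{c'})|_{er}\le\big(1+|G_c-G_{c'}|_{er}/W\big)^m\le e^{4r^2m}.$$
So $|F\chi_c|_{er}\le e^{4r^2Cm}\le e^{n/2}$ whenever $\|wF\|_k\le1$. Applying (11) gives
$$\Gamma\le8\Lambda+2Ce^{-m/(8W^2)}+3e^{-n/2}.$$
Lemma 1 completes the proof. ∎

### 2) Proof of Proposition 1

Let $h^*=(wG_c)_c$ attain $\Lambda=0$.

(a) With one known class, $\Gamma$ equals the MMD. Apply Lemma 1.

(b) The learner returns any $h\in\mathcal H_M$ with $R^s(h)=0$. Write $h-h^*=(wF^{(c)})_c$. Each $F^{(c)}$ vanishes $P$-almost surely, and $w\le1$. Hence
$$R^t(h)=\sum_c\mathbb E_Q\big[w^2(F^{(c)})^2\big]\le\sum_c\big|\partial[w(F^{(c)})^2]\big| .$$
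With $\rho=\sqrt N$, (10) gives $\sum_c|(F^{(c)})^2|_\rho\le4M^2e^N$. Lemma 4 yields the stated bound. Choosing $N=2n$ gives $\varepsilon^{1-o(1)}$.

(c) For $f=wF$ in the unit ball, $f\mathbf 1_{Y=y_c}=w\cdot(FG_cw)$ almost surely. As a power series, $w$ satisfies $|w|_\rho\le e^{\rho^2\sqrt d/2}$. Lemma 4 with $\rho^2=N=2n$ gives
$$\Gamma\le Me^{N(1+\sqrt d/2)}\big(\varepsilon+2(r^2/N)^{N/2}\big)=\varepsilon^{1-o(1)}.$$
Apply Lemma 1.

(d) Almost surely, $f\mathbf 1_{Y=y_c}=fh_c^*$. The product rule for reproducing kernels gives $\|fh^*_c\|_{k^2}\le\|f\|_k\|h^*_c\|_k$. Thus $\Gamma\le M\varepsilon$, and Lemma 1 applies. ∎
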